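\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{One Induction is Sufficient for\\ Polynomial-Width Set Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepSets computes a function of a set by embedding each element in $\R^L$, adding the embeddings, and decoding the sum. Wang, Yang, Li, Wang and Li showed that for $N$ elements in $\R^D$, a width $L$ polynomial in $N$ and $D$ represents every continuous set function exactly, with a continuous decoder. Their embedding is a linear layer followed by powers (LP) or by exponentials (LE). We give a short proof of this theorem. A single induction, which removes one element from the sum at each step, proves both injectivity and continuity of the inverse, for both layers. It uses Newton's identities, the Vandermonde determinant and the pigeonhole principle. It needs no compactness argument, quotient topology, or theorem on the continuity of roots. The weights are explicit, and the bounds $N^5D^2$ and $N^4D^2$ both become $N^2D$. We also prove the lower bounds, and extend the representation to equivariant functions and complex features.
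\end{abstract}

\section{Introduction}\label{sec:intro}

A network that reads a point cloud, or the neighbors of a node in a graph, should give an answer that does not depend on the order of its input. DeepSets \citep{zaheer} achieves this by computing
\begin{equation}\label{eq:deepsets}
f(X)=\rho\Big(\sum_{i=1}^N\phi(x^{(i)})\Big),
\end{equation}
where $x^{(1)},\dots,x^{(N)}\in\R^D$ are the elements, and the embedding $\phi:\R^D\to\R^L$ and the decoder $\rho$ are continuous. The decoder sees only $L$ numbers. How large must $L$ be for every continuous set function to have this form?

For $D=1$ the answer is $L=N$ \citep{zaheer,wagstaff}. For $D\ge2$, pooling all monomials of degree at most $N$ works \citep{chen}, but takes $\binom{N+D}{D}-1$ coordinates. \citet[Theorem 3.1]{wang} proved that polynomial width is enough on all of $\R^{N\times D}$, for two concrete layers called LP and LE. Their proof constructs a separating ``anchor'' channel, couples it to every feature by a different lemma for each layer, and then proves for each layer that the inverse is continuous.

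A much shorter argument for injectivity is now available. A pigeonhole count shows that $N(D-1)+1$ projections in general position determine any $N$ points \citep{renyi,holler,dym}. That count concerns exact equalities. To reach Eq.~\ref{eq:deepsets} from it, existing methods add a second, topological argument for the continuity of $\rho$.

\begin{table}[t]
\centering\small
\caption{Routes to the upper bounds. The middle row combines results from several papers; see Sec.~\ref{sec:main}.}
\label{tab:comparison}
\begin{tabular}{p{2.7cm}p{2.1cm}p{3.9cm}p{4.7cm}}
\toprule
\textbf{Proof} & \textbf{Width} & \textbf{Injectivity} & \textbf{Added for continuity}\\
\midrule
\citet{wang} & $N^5D^2$ (LP),\newline $N^4D^2$ (LE) & Newton, anchors, union alignment, two coupling lemmas & Quotient metric, compactness, root bounds; one proof per layer\\[2pt]
Known results combined & $O(N^2D)$ & Newton, pigeonhole & Bounded preimages, compactness; a further step for LE\\[2pt]
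This paper & $N^2D$ & Newton, pigeonhole & No separate argument\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our Contribution.}
We show that the second argument can be dropped (Table~\ref{tab:comparison}). The idea is to run the count on a convergent sequence of pooled embeddings. The count finds one element that converges. Since the pooling is a sum, that element can be subtracted, and the remaining sums still converge. This gives the following proof.
\begin{itemize}
\item \emph{Upper bounds.} One induction (Lemma~\ref{lem:peel}) gives the existence and the continuity of $\rho$, for LP and LE together.
\item \emph{Lower bounds.} A parallelogram gives the bound for LP, and a dimension count gives the bound for LE. Both ideas are known, and we include them to complete the theorem.
\end{itemize}
No result of \citet{wang} is used, and the case $D=1$ is not assumed.

\section{Preliminaries}

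\subsection{Notations and Problem Setup}

Write $[n]=\{1,\dots,n\}$. A multiset of $n$ vectors is stored as a matrix $X\in\R^{n\times D}$ with rows $x^{(1)},\dots,x^{(n)}$. Let $\Pi(n)$ be the set of $n\times n$ permutation matrices. A function $f$ on $\R^{N\times D}$ is \emph{permutation-invariant} if $f(PX)=f(X)$ for all $P\in\Pi(N)$. Given $\phi:\R^D\to\R^L$, put
\[
\Phi(X)=\sum_i\phi(x^{(i)}),\qquad \Z=\{\Phi(X):X\in\R^{N\times D}\}\subseteq\R^L .
\]
We use the symbol $\Phi$ for matrices with any number of rows.

\begin{definition}[Embedding layers]
An \emph{LP layer} with weights $w_1,\dots,w_K\in\R^D$ has width $L=NK$, and an \emph{LE layer} with weights $v_1,\dots,v_L\in\R^D$ has width $L$. They are the maps
\[
\text{LP:}\quad\phi(x)=\big((w_k^\top x)^p\big)_{k\in[K],\,p\in[N]},
\qquad\qquad
\text{LE:}\quad\phi(x)=\big(\exp(v_l^\top x)\big)_{l\in[L]}.
\]
A layer is \emph{universal} if every continuous permutation-invariant $f:\R^{N\times D}\to\R$ equals $\rho\circ\Phi$ for some continuous $\rho:\Z\to\R$.
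\end{definition}

\subsection{Power Sums in One Dimension}

We need one classical fact about scalars.

\begin{lemma}[Newton's identities]\label{lem:newton}
The coefficients of $\prod_{i=1}^n(t-a_i)=\sum_{j=0}^nc_jt^{n-j}$ are fixed polynomials in the power sums $s_p=\sum_ia_i^p$, $p\in[n]$.
\end{lemma}
\begin{proof}
Let $E(u)=\prod_i(1-a_iu)=\sum_jc_ju^j$. Logarithmic differentiation gives $-uE'(u)=E(u)\sum_{p\ge1}s_pu^p$ as power series. Hence $jc_j=-\sum_{p=1}^js_pc_{j-p}$ for $j\in[n]$, starting from $c_0=1$.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}[The main result]\label{thm:main}
Let $N\ge1$ and $D\ge2$.
\begin{itemize}
\item[(a)] For every integer $K>N(D-1)$, there are a universal LP layer and a universal LE layer of width $L=NK$. In particular, width $N^2(D-1)+N\le N^2D$ is enough for both.
\item[(b)] If $N\ge2$, every universal LP layer has $L\ge N(2D-1)\ge N(D+1)$. For all $N$, every universal LE layer has $L\ge ND$.
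\end{itemize}
\end{theorem}

Theorem 3.1 of \citet{wang} asserts a representation with $L\in[N(D+1),N^5D^2]$ for LP and $L\in[ND,N^4D^2]$ for LE. Part (a) with $K=ND+1$ gives a width in both intervals, because
\[
N(D+1)\le N(ND+1)\le 2N^2D\le N^4D^2 .
\]
Part (b) shows that no universal layer lies below the left endpoints.

\begin{remark}
The condition $N\ge2$ in (b) cannot be removed: for $N=1$, the identity map is a universal LP layer of width $D$. Both lower bounds remain true if the weights may depend on $f$ (Appendix~\ref{app:target}).
\end{remark}

\paragraph{Why Continuity Needs an Argument.}
On a compact domain, a continuous injection into $\R^L$ has a continuous inverse. On $\R^{N\times D}$ one must also rule out inputs that escape to infinity while their embeddings converge in $\Z$. The usual method is to show that bounded sets have bounded preimages. This can fail for LE. For the layer built below, $\Phi(X)\to0$ when every row equals $(-m,0,\dots,0)$ and $m\to\infty$. Changing variables to $\exp(X)$ does not by itself repair the method, since closed bounded subsets of the open positive orthant need not be compact.

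\paragraph{Comparison with Prior Results.}
The shortest proof of (a) that we can assemble from the literature has five steps.
\begin{enumerate}
\item Equal power sums give equal projected multisets, by Newton's identities \citep{zaheer}.
\item Equal projections give equal multisets, by cancelling common points and applying the pigeonhole principle \citep[Theorem 4]{dym}.
\item On compact sets the inverse is continuous modulo permutations, as in \citet[Theorem 2.1]{chen}.
\item For LP, bounded sets have bounded preimages, so step 3 extends to the whole space, as in \citet[Corollary 2.3 and Lemma 2.4]{chen}.
\item For LE, step 4 needs a modified layer or an additional argument.
\end{enumerate}
One can replace steps 3--5 by two other theorems: the continuity of polynomial roots \citep{curgus} and the bi-Lipschitz property of injective sorted projections \citep{balan}.

Our proof consists of steps 1 and 2 alone, with limits in place of equalities. The count, and hence the number $N(D-1)+1$, is due to the authors cited in Sec.~\ref{sec:intro}. Finding one nearby root and dividing it out is also a known way to prove the continuity of roots in one variable; see \citet{ross}. What we add is the observation that these two inductions become one when they are carried out on the pooled sum.

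\section{Proof}\label{sec:proof}

We first define a single map that covers both layers and prove (a). The lower bounds follow in Sec.~\ref{sec:lower}.

\subsection{Injectivity and Continuity}\label{sec:upper}

\paragraph{Construction.}
Fix $K>N(D-1)$ and let $w_k=(1,k,\dots,k^{D-1})^\top$ for $k\in[K]$. Any $D$ of these vectors form an invertible Vandermonde matrix. Let $\sigma(t)=t$ or $\sigma(t)=e^t$, and set
\begin{equation}\label{eq:phi}
\phi(x)=\big(\sigma(w_k^\top x)^p\big)_{k\in[K],\,p\in[N]}.
\end{equation}
The first choice of $\sigma$ gives an LP layer. The second gives an LE layer with weights $pw_k$. Both have width $NK$.

\begin{lemma}[Peeling]\label{lem:peel}
Let $0\le n\le N$ and $X,Y_1,Y_2,\ldots\in\R^{n\times D}$. If $\Phi(Y_m)\to\Phi(X)$, then the rows of each $Y_m$ can be reordered so that $Y_m\to X$.
\end{lemma}

\begin{proof}
We use induction on $n$. There is nothing to prove for $n=0$. Let $n\ge1$ and write $x=x^{(n)}$.

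For each $k$, the first $n$ power sums of the numbers $\sigma(w_k^\top y_m^{(i)})$, $i\in[n]$, are coordinates of $\Phi(Y_m)$. So Lemma~\ref{lem:newton}, evaluated at $t=\sigma(w_k^\top x)$, gives
\[
\prod_{i=1}^n\Big(\sigma(w_k^\top x)-\sigma(w_k^\top y_m^{(i)})\Big)
\;\longrightarrow\;
\prod_{i=1}^n\Big(\sigma(w_k^\top x)-\sigma(w_k^\top x^{(i)})\Big)=0 .
\]
Hence the factor of least absolute value on the left tends to $0$. Since $\sigma^{-1}$ is continuous at $\sigma(w_k^\top x)$, it follows that
\[
\varepsilon_m:=\max_{k\in[K]}\,\min_{i\in[n]}\,\big|w_k^\top(x-y_m^{(i)})\big|\;\longrightarrow\;0 .
\]

As $K>n(D-1)$, some row of $Y_m$ attains the inner minimum for $D$ different values of $k$. Reorder $Y_m$ to put this row last, and let $W_m$ be the matrix whose rows are the corresponding $D$ weights. Then $\|W_m(x-y_m^{(n)})\|_\infty\le\varepsilon_m$. The $W_m$ range over finitely many invertible matrices, so $y_m^{(n)}\to x$.

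Since $\phi$ is continuous,
\[
\sum_{i<n}\phi(y_m^{(i)})=\Phi(Y_m)-\phi(y_m^{(n)})
\;\longrightarrow\;
\Phi(X)-\phi(x)=\sum_{i<n}\phi(x^{(i)}).
\]
Apply the induction hypothesis to the first $n-1$ rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $f$ be continuous and permutation-invariant. By Lemma~\ref{lem:peel} with $n=N$,
\[
\Phi(Y_m)\to\Phi(X)\quad\Longrightarrow\quad f(Y_m)\to f(X).
\]
For constant sequences, this says that $\rho(\Phi(X)):=f(X)$ is well defined on $\Z$. For arbitrary sequences, it says that $\rho$ is continuous.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

The weights are now arbitrary. For LP we use the smallest case of a standard construction in discrete tomography; see \citet{matousek} and \citet[Theorem 5]{dym}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for LP]
Suppose $N\ge2$ and $K\le2D-2$. Split the weights into two groups of size at most $D-1$. Choose $u\neq0$ orthogonal to the first group and $v\ne0$ orthogonal to the second, with the sign of $v$ such that $u^\top v\le0$. Let $X$ have rows $u,v,0,\dots,0$, and let $X'$ have rows $u+v,0,0,\dots,0$.

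For each weight $w$, one of $w^\top u$ and $w^\top v$ vanishes. So $\{w^\top u,w^\top v\}=\{w^\top(u+v),0\}$ as multisets, and $\Phi(X)=\Phi(X')$. But $\|u+v\|_2<\|u\|_2+\|v\|_2$, so the function $\sum_i\|x^{(i)}\|_2$ is not of the form $\rho\circ\Phi$. A universal layer therefore has $L=NK\ge N(2D-1)$.
\end{proof}

The bound $ND$ is known for all continuous embeddings \citep{amir,syed}. For LE, the constant rank theorem of calculus is enough. It says that if a smooth map on an open subset of $\R^M$ has constant rank $r$, then its nonempty level sets are smooth submanifolds of dimension $M-r$ \citep[Theorem 5.12]{lee}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for LE]
Suppose $L<ND$. The Jacobian of $\Phi$ attains its largest rank $r\le L$ on a nonempty open set. There the nonempty level sets of $\Phi$ have dimension $ND-r\ge1$, so they are infinite. A matrix has finitely many row reorderings, so $\Phi(X)=\Phi(X')$ for some $X$ and some $X'$ that is not a reordering of $X$. The continuous invariant function $Y\mapsto\min_{P\in\Pi(N)}\|PY-X\|$ vanishes at $X$ and not at $X'$. It is therefore not of the form $\rho\circ\Phi$.
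\end{proof}

\section{Extensions}

In this section $\phi$ is either of the layers in Eq.~\ref{eq:phi}.

\paragraph{Permutation Equivariance.}
The peeling lemma also handles functions with one output per element.

\begin{corollary}\label{cor:equiv}
Let $f:\R^{N\times D}\to\R^N$ be continuous, with $f(PX)=Pf(X)$ for all $P\in\Pi(N)$. There is a continuous function $\rho$ on $\Z'=\{(x^{(1)},\Phi(X)):X\in\R^{N\times D}\}$ such that $f(X)_j=\rho(x^{(j)},\Phi(X))$ for all $X$ and $j$.
\end{corollary}
\begin{proof}
Suppose $(y_m^{(1)},\Phi(Y_m))\to(x^{(1)},\Phi(X))$. Subtract the embedding of the first row and apply Lemma~\ref{lem:peel} with $n=N-1$. Then $Y_m\to X$ after reorderings that fix the first row. These leave $f(Y_m)_1$ unchanged, so $f(Y_m)_1\to f(X)_1$. As before, $\rho(x^{(1)},\Phi(X)):=f(X)_1$ is well defined and continuous. Exchanging rows $1$ and $j$ gives the formula for $f(X)_j$.
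\end{proof}

\paragraph{Complex Domain.}
Identify $\mathbb{C}^D$ with $\R^{2D}$ and apply Theorem~\ref{thm:main}(a), or Corollary~\ref{cor:equiv}, to the real and imaginary parts of $f$. The same layer serves both parts, so real width $2N^2D$ is enough.

\paragraph{Decoders on the Whole Latent Space.}
Theorem~\ref{thm:main}, like the original, defines $\rho$ on $\Z$. A decoder on all of $\R^L$ costs at most one more neuron. For LE, append the coordinate $\exp(-(w_1+\dots+w_D)^\top x)$, which leaves Lemma~\ref{lem:peel} true. A bound on $\Phi(X)$ now bounds each $w_k^\top x^{(i)}$, $k\in[D]$, from above, and bounds their sum over $k$ from below. It therefore bounds $X$. For LP, the coordinates with $p=2$ (or $p=1$ if $N=1$) already bound $X$. In both cases $\Z$ and $\Z'$ are closed by the Bolzano--Weierstrass theorem, and $\rho$ extends continuously to the ambient space by Tietze's theorem.

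\section{Conclusion}

Polynomial width for DeepSets follows from one induction: when the pooled embeddings converge, some element converges, and it can be subtracted from the sum. The power and exponential layers differ only in the choice of a scalar function with a continuous inverse.

\paragraph{Limitations.}
A factor of order $N$ separates the upper and lower bounds proved here, and deeper methods give better bounds for injectivity (Appendix~\ref{app:related}). We do not study numerical conditioning or the cost of computing $\rho$.

\begin{thebibliography}{99}

\bibitem[Amir et~al.(2023)]{amir}
T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym.
Neural injective functions for multisets, measures and graphs via a finite witness theorem.
\emph{NeurIPS}, 2023. arXiv:2306.06529.

\bibitem[Balan et~al.(2022)]{balan}
R.~Balan, N.~Haghani, and M.~Singh.
Permutation invariant representations with applications to graph deep learning.
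arXiv:2203.07546, 2022.

\bibitem[Chen et~al.(2022)]{chen}
C.~Chen, Z.~Chen, and J.~Lu.
Representation theorem for multivariable totally symmetric functions.
arXiv:2211.15958, 2022.

\bibitem[\'Curgus and Mascioni(2006)]{curgus}
B.~\'Curgus and V.~Mascioni.
Roots and polynomials as homeomorphic spaces.
\emph{Expositiones Mathematicae}, 24:81--95, 2006.

\bibitem[Draisma et~al.(2008)]{draisma}
J.~Draisma, G.~Kemper, and D.~Wehlau.
Polarization of separating invariants.
\emph{Canadian Journal of Mathematics}, 60:556--571, 2008.

\bibitem[Dym and Gortler(2024)]{dymgortler}
N.~Dym and S.~J. Gortler.
Low-dimensional invariant embeddings for universal geometric learning.
\emph{Foundations of Computational Mathematics}, 2024.

\bibitem[Dym et~al.(2025)]{dym}
N.~Dym, M.~Wellershoff, E.~Tsoukanis, D.~Levy, and R.~Balan.
Quantitative bounds for sorting-based permutation-invariant embeddings.
arXiv:2510.22186, 2025.

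\bibitem[Heppes(1956)]{heppes}
A.~Heppes.
On the determination of probability distributions of more dimensions by their projections.
\emph{Acta Math. Acad. Sci. Hungar.}, 7:403--410, 1956.

\bibitem[Holler et~al.(2024)]{holler}
M.~Holler, A.~Schl\"uter, and B.~Wirth.
Dimension reduction, exact recovery, and error estimates for sparse reconstruction in phase space.
\emph{Applied and Computational Harmonic Analysis}, 2024.

\bibitem[Lee(2013)]{lee}
J.~M. Lee.
\emph{Introduction to Smooth Manifolds}. Second edition, Springer, 2013.

\bibitem[Lester and S{\o}rensen(2026)]{lester}
C.~G. Lester and R.~H. S{\o}rensen.
How many sorted projections determine any $n$ points in $\R^k$?
arXiv:2611.06470, 2026.

\bibitem[Matou\v{s}ek et~al.(2008)]{matousek}
J.~Matou\v{s}ek, A.~P\v{r}\'iv\v{e}tiv\'y, and P.~\v{S}kovro\v{n}.
How many points can be reconstructed from $k$ projections?
\emph{SIAM Journal on Discrete Mathematics}, 22:1605--1623, 2008.

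\bibitem[R\'enyi(1952)]{renyi}
A.~R\'enyi.
On projections of probability distributions.
\emph{Acta Math. Acad. Sci. Hungar.}, 3:131--142, 1952.

\bibitem[Ross(2022)]{ross}
D.~A. Ross.
Yet another proof that the roots of a polynomial depend continuously on the coefficients.
arXiv:2207.00123, 2022.

\bibitem[Syed et~al.(2026)]{syed}
A.~Syed, A.~Nambiar, and J.~W. Siegel.
Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling.
arXiv:2605.08377, 2026.

\bibitem[Wagstaff et~al.(2019)]{wagstaff}
E.~Wagstaff, F.~Fuchs, M.~Engelcke, I.~Posner, and M.~A. Osborne.
On the limitations of representing functions on sets.
\emph{ICML}, 2019.

\bibitem[Wang et~al.(2024)]{wang}
P.~Wang, S.~Yang, S.~Li, Z.~Wang, and P.~Li.
Polynomial width is sufficient for set representation with high-dimensional features.
\emph{ICLR}, 2024. arXiv:2307.04001.

\bibitem[Zaheer et~al.(2017)]{zaheer}
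M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola.
Deep sets.
\emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix

\section{Other Related Work}\label{app:related}

The recovery of finitely many points from projections goes back to \citet{renyi} and \citet{heppes}. \citet{lester} give the history of the bound $N(D-1)+1$, and we follow their attribution. They also show that $O(D\log N\log\log N)$ generic directions suffice, extending the planar result of \citet{matousek}. Weights of the form $(1,t,\dots,t^{D-1})$ appear in the cheap polarization of \citet{draisma}. Reading an LE neuron as a monomial in exponentials is an idea of \citet{wang}.

\citet{dymgortler} and \citet{amir} obtain injective sum-pooling of width $2ND+1$ with generic weights, using the dimension theory of semialgebraic and subanalytic sets. Injectivity gives a continuous decoder on compact domains, but does not by itself give one on $\R^{N\times D}$. For arbitrary continuous embeddings that may depend on the target function, \citet{syed} prove the lower bound $D(N-1)$.

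\section{Lower Bounds When the Weights Depend on the Target}\label{app:target}

The lower bounds of \citet{wang} concern injectivity, that is, one layer serving every $f$. They also hold when the layer is chosen after $f$. This is not needed for Theorem~\ref{thm:main}. For LP it is already proved, since Sec.~\ref{sec:lower} uses the same function $\sum_i\|x^{(i)}\|_2$ against all weights. For LE we use a convex function with a dense set of corners.

\begin{proposition}
Let $q_1,q_2,\dots$ enumerate the rationals, and define
\[
f(X)=\sum_{i\in[N]}\sum_{j\in[D]}\sum_{l\ge1}2^{-l}\big(|X_{ij}-q_l|-|q_l|\big).
\]
Then $f$ is Lipschitz and permutation-invariant, and $f\ne\rho\circ\Phi$ for every function $\rho$ and every smooth $\Phi:\R^{N\times D}\to\R^L$ with $L<ND$.
\end{proposition}

\begin{proof}
Each bracket is a $1$-Lipschitz function of $X_{ij}$ that vanishes at $0$. So the series converges absolutely and $f$ is Lipschitz. Invariance is clear.

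Suppose $f=\rho\circ\Phi$. As in Sec.~\ref{sec:lower}, some level set of $\Phi$ contains a submanifold of positive dimension, and hence a smooth curve $\gamma$ with nonzero velocity. The function $f$ is constant along $\gamma$. Some entry $\gamma_{ij}$ has nonzero derivative on an open interval, so it takes a rational value $q_l$ there. Shift the parameter so that this happens at $0$, and put $X=\gamma(0)$ and $V=\gamma'(0)$. Then $X_{ij}=q_l$ and $V_{ij}\neq0$.

Since $f$ is Lipschitz, $f(X\pm tV)=f(\gamma(\pm t))+o(t)=f(X)+o(t)$ as $t\downarrow0$. Thus
\[
f(X+tV)+f(X-tV)-2f(X)=o(t).
\]
Every summand of $f$ is convex, so it contributes a nonnegative amount to the left side. The summand indexed by $(i,j,l)$ contributes $2^{1-l}|V_{ij}|\,t$, which is a contradiction.
\end{proof}

\end{document}
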